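# Sharp Moment and Mixing Conditions for the Eigenanalysis of the Martingale Difference Divergence Matrix

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the eigenvalues and eigenvectors of the sample cumulative martingale difference divergence matrix of a strictly stationary time series. Lee and Shao (2018) obtained the rate $n^{-1/2}$ for the nonzero eigenvalues and their eigenvectors under more than six moments, and the rate $n^{-1}$ for the zero eigenvalues under six moments and $m$-dependence. For series with $q>3/2$ moments, $\beta$-mixing coefficients $O(k^{-a})$ and distinct nonzero eigenvalues, we determine the worst-case exponents of both rates. The first rate holds throughout this class if and only if $2/q+1/a<1$, and the second if and only if $3/q+1/a<1$. Under $m$-dependence the conditions are $q\ge2$ and $q\ge3$. We also obtain limit laws and, for nondegenerate finite-variance $\beta$-mixing series without ties, a lower bound on the smallest sample eigenvalue. For such series in fixed dimension, the unmodified ratio-based estimator of a rank within its search range is consistent when $2/q+1/(3a)<1$, and it can fail when $2/q+1/(3a)>1$.

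## 1. Introduction

Many dimension reduction methods for time series rest on the eigenanalysis of a matrix that summarizes serial dependence. Lam and Yao (2012) built such a matrix from autocovariances. Lee and Shao (2018) proposed the cumulative martingale difference divergence matrix (MDDM), which also detects nonlinear dependence in the conditional mean. Its rank is the number of factors, and its range is the loading space.

Theorem 2 of Lee and Shao (2018) supports this method in fixed dimension. Part (i) gives root-$n$ consistency of the nonzero eigenvalues and their eigenvectors, assuming more than six moments and polynomial $\beta$-mixing. Part (ii) gives the rate $n^{-1}$ for the zero eigenvalues, assuming six moments and $m$-dependence, which excludes even a Gaussian autoregression. The theorem supplies no limit laws. Nor does it imply that the ratio-based rank estimator is consistent, since that requires a lower bound on the small eigenvalues.

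This article makes three contributions.

1. For $q>3/2$ moments and mixing coefficients $O(k^{-a})$, we find the optimal exponents of both rates. The thresholds for parts (i) and (ii) are $2/q+1/a<1$ and $3/q+1/a<1$.
2. We derive the limit laws of both groups of eigenvalues under quantile versions of these conditions.
3. For nondegenerate series with finite variance and no ties, we show that $\beta$-mixing at any rate keeps the smallest sample eigenvalue above $n^{-1-\epsilon}$ with probability tending to one. This locates the consistency threshold of the ratio-based estimator at $2/q+1/(3a)=1$, although we do not decide the case of equality for finite $a$.

Section 2 reviews the MDDM and Section 3 factorizes it. Section 4 contains the positive results and a discussion of related work. Section 5 shows that the results are sharp, and Section 6 concludes. All proofs are in the supplementary materials that follow.

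*Notation.* The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is a Hilbert space, Frobenius or Hilbert–Schmidt norm. The operator $v\otimes h$ maps $h'$ to $v\langle h,h'\rangle$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and a bar denotes an average over $t=1,\dots,n$. The strong mixing and $\beta$-mixing coefficients satisfy $\alpha(k)\le\beta(k)$ for $k\geq1$, and we set $\alpha(0)=1$. For $X\ge0$, let $Q_X(u)=\inf\{x:P(X>x)\le u\}$. The positive constants $K$ and $c$ may change from line to line.

## 2. Review of Martingale Difference Divergence Matrix

Let $Y_t\in\mathbb R^p$ be strictly stationary. Fix $k_0\ge1$ and suppose that $Y_{1-k_0},\dots,Y_n$ are observed. Let $w(dz)=c_p^{-1}|z|^{-1-p}dz$, with $c_p$ chosen so that $\int(1-\cos z^Tx)\,w(dz)=|x|$ (Székely, Rizzo, and Bakirov 2007). With $G_j(z)=\mathrm{cov}(Y_t,e^{iz^TY_{t-j}})$, the cumulative MDDM and its sample version are

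$$\Gamma=\sum_{j=1}^{k_0}\int G_jG_j^*\,dw,\qquad 
\hat\Gamma=-\frac1{n^2}\sum_{j=1}^{k_0}\sum_{t,t'=1}^n(Y_t-\bar Y)(Y_{t'}-\bar Y)^T|Y_{t-j}-Y_{t'-j}|.$$

Both matrices are real, positive semidefinite and translation invariant. We therefore assume $EY_t=0$.

Let $(\lambda_j,\gamma_j)$ and $(\hat\lambda_j,\hat\gamma_j)$ be their eigenvalues and unit eigenvectors, in decreasing order and with $\hat\gamma_j^T\gamma_j\ge0$. We assume that $s=\mathrm{rank}(\Gamma)<p$. For an integer $R$ with $s\le R<p$, the ratio-based estimator is

$$\hat s=\arg\min_{1\le j\le R}\hat\lambda_{j+1}/\hat\lambda_j .$$

## 3. Factorization of the Cumulative MDDM

Let $H_0$ be the complex space $L^2(w)$, regarded as a real Hilbert space, and put $\phi(x)(z)=e^{iz^Tx}-1$. Then

$$\langle\phi(x),\phi(y)\rangle=|x|+|y|-|x-y|\in[0,\,2\min(|x|,|y|)].\tag{1}$$

Let $\Phi_t\in H=H_0^{k_0}$ have components $\phi(Y_{t-j})-E\phi(Y_0)$, $j=1,\dots,k_0$. Define

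$$C=E(Y_t\otimes\Phi_t),\quad \hat C=\frac1n\sum_{t=1}^n(Y_t-\bar Y)\otimes\Phi_t,\quad \Delta=\hat C-C,\quad g_t=C\Phi_t .$$

Put $T_t=1+\sum_{j=0}^{k_0}|Y_{t-j}|$. Since $\|\Phi_t\|\le KT_t^{1/2}$, both $C$ and $\Gamma$ exist when $E|Y_0|^{3/2}<\infty$.

**Lemma 1.** Suppose that $E|Y_0|^q<\infty$ with $q>3/2$, and let $\theta=\max(2-q,0)$. Then $\Gamma=CC^*$, $\hat\Gamma=\hat C\hat C^*$ and $|g_t|\le KT_t^\theta$, where $K$ depends only on $k_0$, $q$ and $E|Y_0|^q$. Moreover,

$$\hat\Gamma-\Gamma=\Delta C^*+C\Delta^*+\Delta\Delta^*,\qquad \hat\lambda_{s+1}\le\|\Delta\|^2,\tag{2}$$

$$\Delta=\overline{Y\otimes\Phi}-C-\bar Y\otimes\bar\Phi,\qquad \Delta C^*=\overline{Yg^T}-\Gamma-\bar Y\bar g^T.\tag{3}$$

**Remark 1.** With two moments, $g_t$ is bounded, so the linear term in (2) behaves like a sample mean of $Y_t$. The quadratic term is negligible as soon as $\|\Delta\|=o_p(n^{-1/4})$. Thus $\hat\Gamma$ can be root-$n$ consistent even when $\hat C$ is not.

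## 4. Eigenanalysis of the Sample Cumulative MDDM

For $0<a<\infty$, let $\mathcal P(q,a)$ be the class of strictly stationary series with $E|Y_0|^q<\infty$ and $\beta(k)=O(k^{-a})$. The value $a=\infty$ stands for $m$-dependence, with $1/a=0$. Put $\rho=1/(1+1/a)$ and

$$\kappa_1=\min\Big\{\frac12,\ \rho\Big(1-\frac1q\Big),\ \rho\Big(2-\frac3q\Big)\Big\},\qquad 
\kappa_0=\min\Big\{1,\ \rho\Big(2-\frac3q\Big)\Big\}.$$

Each of the following conditions is assumed only where it is named.

**(C1)** $\lambda_1>\cdots>\lambda_s>0$.

**(D$_r$)** $\sum_{k\ge0}\int_0^{\alpha(k)}Q_{1+|Y_0|}^r(u)\,du<\infty$.

**(N)** No nontrivial linear combination of the components of $Y_0$ is almost surely constant, and $P(Y_0=Y_k)=0$ for all $k\ge1$.

Condition (D$_2$) is the condition of Doukhan, Massart, and Rio (1994) for the central limit theorem for a sample mean. Condition (D$_r$) holds in $\mathcal P(q,a)$ if $r/q+1/a<1$, and it holds in $\mathcal P(r,\infty)$. Condition (N) holds if every pair $(Y_0,Y_k)$ has a density.

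### 4.1. Rates of Convergence and Limit Laws

**Theorem 1.** Let $q>3/2$ and $\sigma=(E|Y_0|^q)^{1/q}\in(0,\infty)$. Suppose that $\alpha(k)\le Ak^{-a}$ for $k\geq1$ or, if $a=\infty$, that the series is $m$-dependent. Then

$$\sigma^{-3}\|\hat\Gamma-\Gamma\|=O_p(n^{-\kappa_1}),\qquad \sigma^{-3}\hat\lambda_{s+1}=O_p(n^{-\kappa_0}),$$

except that the first bound is multiplied by $(\log n)^{1/2}$ if $2/q+1/a=1$, and the second by $\log n$ if $3/q+1/a=1$. These bounds are uniform over all $p$ and all series with the given $q$, $a$, $k_0$ and $A$ (or $m$). For a fixed series satisfying (C1), the first bound also holds for $|\hat\lambda_j-\lambda_j|$ and $|\hat\gamma_j-\gamma_j|$, $j\le s$.

From now on the series, and hence $p$, is fixed.

**Theorem 2.** (i) Under (D$_2$), $\hat\lambda_{s+1}=o_p(n^{-1/2})$ and $\sqrt n(\hat\Gamma-\Gamma)\Rightarrow\mathcal W$. Here $\mathcal W$ is centered Gaussian with the long-run covariance of $Y_tg_t^T+g_tY_t^T$. If (C1) also holds, then jointly for $j\le s$,

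$$\sqrt n(\hat\lambda_j-\lambda_j)\Rightarrow\gamma_j^T\mathcal W\gamma_j,\qquad 
\sqrt n(\hat\gamma_j-\gamma_j)\Rightarrow(\lambda_jI-\Gamma)^+\mathcal W\gamma_j,$$

where $+$ denotes the Moore–Penrose inverse.

(ii) Under (D$_3$), $n(\hat\lambda_{s+1},\dots,\hat\lambda_p)$ converges in distribution to the ordered eigenvalues of $B^T\Xi\Pi\Xi^*B$. Here the columns of $B$ are an orthonormal basis of $\ker\Gamma$, $\Pi$ is the orthogonal projection onto $\ker C$, and $\Xi$ is centered Gaussian with the long-run covariance of $Y_t\otimes\Phi_t$.

### 4.2. The Ratio-Based Estimator

Upper bounds cannot prevent a ratio of two small eigenvalues from being close to zero. The next result provides the missing lower bound.

**Theorem 3.** Suppose that $E|Y_0|^2<\infty$ and that (N) holds.

(i) Under (D$_2$), $1/\hat\lambda_p=O_p(n)$.

(ii) If $\beta(k)\to0$, then $P(\hat\lambda_p\ge n^{-1-\epsilon})\to1$ for every $\epsilon>0$.

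Under (D$_3$) and (N), every $\hat\lambda_j$ with $j>s$ is therefore of exact order $n^{-1}$, and the limit matrix in Theorem 2(ii) is almost surely positive definite.

**Corollary 1.** Let $1\le s\le R<p$ and assume (N). Then $P(\hat s=s)\to1$ if either (D$_2$) holds or the series belongs to $\mathcal P(q,a)$ with $2/q+1/(3a)<1$.

### 4.3. Related Work and Practical Issues

The embedding (1) is standard in the theory of distance covariance (Lyons 2013). Lee and Zhang (2026) use it for the martingale difference divergence with independent data. Quadratic Gaussian limits under a null hypothesis of conditional mean independence appear in Shao and Zhang (2014) and Wang, Zhu, and Shao (2022). Lee, Zhang, and Li (2025) extend the dimension reduction method to tensor responses.

For dependent data, Davis et al. (2018) give limit theorems for distance covariance under strong mixing. Giraudo (2026) proves central limit theorems for general $U$-statistics of $\beta$-mixing sequences under quantile conditions, and his work is close in spirit to Theorem 2(i). Our truncation argument follows the Marcinkiewicz–Zygmund theory of Rio (1995). The expansion behind Theorem 2(ii) is a Hilbert space form of that of Eaton and Tyler (1994). To our knowledge, the sharp exponents, Theorem 3 and the threshold for $\hat s$ are new.

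Lam and Yao (2012) pointed out the difficulty of controlling ratios of small eigenvalues. The usual remedy adds a tuning constant to the numerator and the denominator (Chang, Guo, and Yao 2015; Xia, Xu, and Zhu 2015). For the MDDM, Rolla and Giovannelli (2022) use sequential bootstrap tests instead. Under the conditions of Corollary 1, neither modification is needed for consistency.

## 5. Sharpness of the Conditions

As in the counterexamples of Doukhan, Massart, and Rio (1994), we use rare episodes that are both long and large. Each of our episodes has a lag-one correlation of random sign. It thus affects $\hat\Gamma$ without increasing the rank of $\Gamma$.

**Example 1.** Fix $q>3/2$, $a\in(0,\infty]$ and $\chi>1/q$. Take mutually independent iid sequences indexed by $\mathbb Z$: $U_i$ uniform on $(0,1)$, $W_t$ uniform on $[1,2]$, $J_t$ uniform on $\{0,\dots,4\}$, and uniform signs $\eta_i$ and $\omega_t$. Set

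$$L(u)=2\lceil u^{\rho-1}\rceil,\qquad M(u)=1+u^{-\rho/q}\{\log(e/u)\}^{-\chi},$$

and write $L_i=L(U_i)$ and $M_i=M(U_i)$. Episode $i$ is the set $\{i,\dots,i+L_i-1\}$. Since $EL_0<\infty$, finitely many episodes contain $t$. Let $I(t)$ be the one with the smallest $U_i$. With $e_1,e_2,e_3$ the standard basis of $\mathbb R^3$, define $Y_t=\xi_tV_t$ by the following table.

| $J_t$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\xi_t$ | $\omega_t$ | $\omega_{t-1}$ | $\omega_t$ | $\eta_{I(t)}\omega_{t-1}$ | $\omega_t$ |
| $V_t/W_t$ | $e_1$ | $e_1$ | $M_{I(t)}(e_1+e_2)$ | $M_{I(t)}(e_1+e_2)$ | $e_3$ |

**Theorem 4.** Let $q>3/2$, $a\in(0,\infty]$, $k_0\ge1$ and $\epsilon>0$. Each statement below holds for some series in $\mathcal P(q,a)$ that satisfies (N) and has $p=3$ and $s=1$.

(i) Each of the events

$$|\hat\lambda_1-\lambda_1|\ge n^{-\kappa_1-\epsilon},\qquad |\hat\gamma_1-\gamma_1|\ge n^{-\kappa_1-\epsilon},\qquad \hat\lambda_2\ge n^{-\kappa_0-\epsilon}$$

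has probability bounded away from zero for large $n$.

(ii) If $a<\infty$ and $2/q+1/a=1$, then neither $\sqrt n(\hat\lambda_1-\lambda_1)$ nor $\sqrt n(\hat\gamma_1-\gamma_1)$ is tight. If $a<\infty$ and $3/q+1/a=1$, then $n\hat\lambda_2$ is not tight.

(iii) If $2/q+1/(3a)>1$ and $R=2$, then $\liminf_nP(\hat s\ne s)>0$.

Theorems 1, 2 and 4 immediately give the following characterization.

**Corollary 2.** Let $q>3/2$. Each conclusion in the table holds for all series in $\mathcal P(q,a)$ satisfying (C1) if and only if the corresponding condition holds.

| Conclusion | $a<\infty$ | $m$-dependence |
|---|---|---|
| $\hat\lambda_j-\lambda_j$ and $\hat\gamma_j-\gamma_j$ are $O_p(n^{-1/2})$, $j\le s$ | $2/q+1/a<1$ | $q\ge2$ |
| $\hat\lambda_j=O_p(n^{-1})$, $j>s$ | $3/q+1/a<1$ | $q\ge3$ |

In particular, a polynomial mixing assumption such as (C2) of Lee and Shao (2018) guarantees the root-$n$ rate only if its exponents satisfy $2/q+1/a<1$.

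## 6. Summary and Conclusion

We have determined the worst-case rate exponents for the eigenanalysis of the sample cumulative MDDM over the classes $\mathcal P(q,a)$ with $q>3/2$. Under sufficiently weak dependence, the critical number of moments is two for the nonzero eigenvalues and three for the zero eigenvalues. Under (N), rank selection tolerates a mixing exponent one third of that needed for root-$n$ estimation.

Two questions about $\hat s$ remain. One is the boundary $2/q+1/(3a)=1$ with $a<\infty$. The other is growing dimension: the matrix bounds of Theorem 1 are uniform in $p$, but Theorem 3 is proved only for fixed $p$.

## Supplementary Materials

We use four known facts. All Hilbert spaces are separable.

**(F1)** (Merlevède, Peligrad, and Utev 1997.) If square-integrable Hilbert-valued variables $X,X'$ generate $\sigma$-fields with strong mixing coefficient $\alpha$, then
$$|E\langle X,X'\rangle-\langle EX,EX'\rangle|\le K\int_0^\alpha Q_{\|X\|}Q_{\|X'\|}\,du$$
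for an absolute constant $K$.

**(F2)** (Same reference.) Let $Z_t$ be centered, strictly stationary, strongly mixing and Hilbert-valued, with $\sum_{k\ge0}\int_0^{\alpha(k)}Q^2_{\|Z_0\|}\,du<\infty$. Then $\sqrt n\bar Z$ converges to a centered Gaussian element with the long-run covariance of $Z_t$.

**(F3)** (Kolmogorov–Rogozin inequality; Petrov 1995, chap. 2.) Suppose that each of $\ell$ independent real variables gives mass at most $1/2$ to every closed interval of length $x$. Then their sum gives mass at most $K_0y/(x\sqrt\ell)$ to every interval of length $y\ge x$, where $K_0$ is absolute.

**(F4)** Let $F$ be a multilinear polynomial of degree at most four in independent uniform signs, with Hilbert-valued coefficients. Then $E\|F\|^2$ is the sum of the squared norms of the coefficients, and $P(\|F\|^2\ge E\|F\|^2/2)\ge c$ for an absolute $c$. This follows from the inequality $E\|F\|^4\le9^4(E\|F\|^2)^2$ (Bonami 1970) and the Paley–Zygmund inequality.

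### S.1. Proof of Lemma 1

For $v\in\mathbb R^p$, the components of $C^*v$ have the same norms as the functions $v^TG_j$. Hence $\|C^*v\|^2=v^T\Gamma v$. If $\sum a_t=0$, then (1) gives
$$\Big\|\sum a_t\phi(x_t)\Big\|^2=-\sum a_ta_{t'}|x_t-x_{t'}|.$$
Taking $a_t=v^T(Y_t-\bar Y)$ proves $\hat\Gamma=\hat C\hat C^*$. The identities in (2) and (3) follow by expansion. Since $C$ has rank $s$, $\sigma_{s+1}(\hat C)\le\|\Delta\|$.

By (1), $0\le\langle\phi(x),\phi(y)\rangle\le2|x|^{1-\theta}|y|^\theta$. Hölder's inequality then yields

$$|C(\phi(y_1),\dots,\phi(y_{k_0}))|\le2\sum_j|y_j|^\theta E(|Y_0||Y_{-j}|^{1-\theta})\le2E|Y_0|^{2-\theta}\sum_j|y_j|^\theta .$$

Here $2-\theta\le q$. Substituting $y_j=Y_{t-j}$ and centering gives the bound on $g_t$. ∎

### S.2. Proofs of Theorems 1 and 2

For $0<b<q$, let $r_n(b)=n^{-\min\{1/2,\,\rho(1-b/q)\}}$, multiplied by $(\log n)^{1/2}$ if $2b/q+1/a=1$.

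**Lemma 2.** Let $Z_t$ be a fixed Hilbert-valued function of $(Y_{t-k_0},\dots,Y_t)$ with $\|Z_t\|\le T_t^b$.

(a) Under the assumptions of Theorem 1 with $\sigma=1$ and $b<q$, we have $E\|\bar Z-EZ_0\|\le Kr_n(b)$ for $n\ge2$. The constant depends only on $b,q,a,k_0$ and $A$ (or $m$).

(b) Under (D$_{2b}$), $\sqrt n(\bar Z-EZ_0)$ has the Gaussian limit in (F2).

(c) Under (D$_2$) and with $b=3/2$, $\|\bar Z-EZ_0\|=o_p(n^{-1/4})$.

*Proof.* Put $\alpha'(k)=\alpha(\max(k-k_0,0))$ and $Q=Q_{T_0}$. Since $Q(u)\le(k_0+1)Q_{1+|Y_0|}(u/(k_0+1))$, condition (D$_r$) implies $\sum_k\int_0^{\alpha'(k)}Q^r<\infty$. Part (b) now follows from (F2).

We claim that, for $\tau\ge1$ and $1\le\ell\le n$,

$$E\|\bar Z-EZ_0\|\le K\Big[E(T_0^b1_{\{T_0>\tau\}})+\tau^b\alpha'(\ell)+\Big\{\frac1n\sum_{0\le k<\ell}\int_0^{\alpha'(k)}(Q\wedge\tau)^{2b}\Big\}^{1/2}\Big].\tag{4}$$

Replacing $Z_t$ by $Z_t1_{\{T_t\le\tau\}}$ costs the first term. Center the truncated variables and add them over consecutive blocks of length $\ell$, the last possibly shorter. Call the block sums $D_1,D_2,\dots$, and let $\mathcal A_i=\sigma(Y_t:t\le(i-2)\ell)$.

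Apply (F1) to each summand of $D_i$ and the unit vector in the direction of $E(D_i|\mathcal A_i)$. This gives $E\|E(D_i|\mathcal A_i)\|\le K\ell\tau^b\alpha'(\ell)$, which accounts for the second term. The variables $D_i-E(D_i|\mathcal A_i)$ with $i$ of a given parity are orthogonal. Their second moments are at most $E\|D_i\|^2$, and bounding this by (F1) gives the third term.

For (a), take $\tau=n^{\rho/q}$ and $\ell=\lceil n^{1-\rho}\rceil$. If $a=\infty$, take $\ell=m+k_0+1$ instead, absorbing smaller $n$ into $K$. The first two terms in (4) are $O(n^{-\rho(1-b/q)})$. With $u_n=\max(u,n^{-\rho})$, we have
$$Q(u)\wedge\tau\le Ku_n^{-1/q},\qquad \#\{k<\ell:\alpha'(k)>u\}\le Ku_n^{-1/a}.$$
The expression in braces is therefore at most $Kn^{-1}\int_0^1u_n^{-2b/q-1/a}du\le Kr_n(b)^2$.

For (c), take $\tau=\sqrt n$ and $\ell=n$. The first term is at most $n^{-1/4}E(T_0^21_{\{T_0>\tau\}})=o(n^{-1/4})$. The second is $o(n^{-1/4})$ because $\alpha'$ is monotone and summable. The expression in braces is at most
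$$n^{-1/2}\sum_k\int_0^{\alpha'(k)}Q^2\min(Q/\tau,1),$$
which is $o(n^{-1/2})$ by dominated convergence. ∎

*Proof of Theorem 1.* Both matrices are homogeneous of degree three in the series, so we may take $\sigma=1$. By (3), Lemma 1 and Lemma 2(a),

$$\|\Delta\|=O_p(r_n(3/2)),\qquad \|\Delta C^*\|=O_p(r_n(1+\theta)),$$

with the stated uniformity. The bound on $\hat\lambda_{s+1}$ follows from (2). If $q\ge2$, then $\theta=0$ and $r_n(3/2)^2\le Kr_n(1)$. If $q<2$, then $r_n(1+\theta)=r_n(3/2)^2=n^{-\rho(2-3/q)}$. In both cases (2) gives the bound on $\hat\Gamma-\Gamma$.

The last assertion follows from the standard expansions at a simple eigenvalue. With $\mathcal E=\hat\Gamma-\Gamma$, these are

$$\hat\lambda_j-\lambda_j=\gamma_j^T\mathcal E\gamma_j+O(\|\mathcal E\|^2),\qquad \hat\gamma_j-\gamma_j=(\lambda_jI-\Gamma)^+\mathcal E\gamma_j+O(\|\mathcal E\|^2).\tag{5}$$

∎

*Proof of Theorem 2.* Under (D$_2$), Lemma 2(b) shows that $\bar Y$, $\bar\Phi$ and $\bar g$ are $O_p(n^{-1/2})$. Lemma 2(c) then gives $\|\Delta\|^2=o_p(n^{-1/2})$. Since $g_t$ is bounded, Lemma 2(b) applies to $Y_tg_t^T+g_tY_t^T$. Part (i) follows from (2), (3) and (5).

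For (ii), split $\mathbb R^p$ into the range and kernel of $\Gamma$, and split $H$ into the range of $C^*$ and $\ker C$. In block form,

$$\hat C=\begin{pmatrix}C_{11}+\Delta_{11}&\Delta_{12}\\ \Delta_{21}&\Delta_{22}\end{pmatrix},$$

with $C_{11}$ invertible. For small $\|\Delta\|$, block elimination multiplies $\hat C$ on both sides by operators of the form $I+O(\|\Delta\|)$. It leaves the diagonal blocks $C_{11}+\Delta_{11}$ and $\Delta_{22}-\Delta_{21}(C_{11}+\Delta_{11})^{-1}\Delta_{12}$. Each singular value changes by a factor $1+O(\|\Delta\|)$, so

$$\hat\lambda_{s+j}^{1/2}=\sigma_j(B^T\Delta\Pi)+O(\|\Delta\|^2),\qquad 1\le j\le p-s.\tag{6}$$

Under (D$_3$), (3) and Lemma 2(b) give $\sqrt n\Delta\Rightarrow\Xi$. The continuous mapping theorem completes the proof. ∎

### S.3. Proofs of Theorem 3 and Corollary 1

Let $d=p+1$ and $\tilde Y_t=(1,Y_t^T)^T$. By (N), $\tilde\Sigma=E\tilde Y_0\tilde Y_0^T$ is nonsingular. For an integer $m\ge d$ and a smooth, compactly supported $f:\mathbb R^p\to[-1,1]^m$, put

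$$S_n=\sum_{t=1}^nf(Y_{t-1})\tilde Y_t^T\in\mathbb R^{m\times d}.$$

Given a unit vector $v\in\mathbb R^p$, set $a_t=v^T(Y_t-\bar Y)$ and $\tilde v=(-v^T\bar Y,v^T)^T$. Write $f(y)=\int\check f(z)e^{iz^Ty}dz$. Since $\sum a_t=0$, the Cauchy–Schwarz inequality gives

$$|S_n\tilde v|^2=\Big|\sum a_tf(Y_{t-1})\Big|^2\le K_f\Big\|\sum a_t\phi(Y_{t-1})\Big\|^2\le K_fn^2v^T\hat\Gamma v,$$

where $K_f=c_p\int|\check f(z)|^2|z|^{1+p}dz<\infty$. As $|\tilde v|\ge1$,

$$K_f\,n^2\hat\lambda_p\ge\sigma_d(S_n)^2.\tag{7}$$

The absence of ties lets us choose $f$ so that its values imitate independent signs.

**Lemma 3.** Assume (N). Let $\zeta_t$ be iid uniform on $\{-1,1\}^m$ and independent of the series. There are functions $f^{(j)}$ as above such that the finite-dimensional distributions of $(Y_t,f^{(j)}(Y_t))_t$ converge to those of $(Y_t,\zeta_t)_t$.

*Proof.* For each $y$, the events $\{Y_t=y\}$ are almost surely disjoint and have equal probabilities. Hence $Y_0$ has no atoms.

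Define a random function $F_j$ by assigning independent uniform sign vectors to the dyadic cubes of side $2^{-j}$. Take a bounded continuous test function of finitely many coordinates. Let $A_j$ be its expectation at $(Y_t,F_j(Y_t))_t$ given $F_j$, and let $A_\infty$ be its expectation at $(Y_t,\zeta_t)_t$.

Finitely many observations from the series and from an independent copy are almost surely distinct. They therefore occupy distinct cubes with probability tending to one. It follows that $EA_j\to A_\infty$ and $EA_j^2\to A_\infty^2$, so $A_j\to A_\infty$ in probability.

Along a diagonal subsequence, convergence holds almost surely for a countable convergence-determining family of test functions. Fix such a realization. Finally, approximate $F_j$ within $1/j$, in $L^1$ of the law of $Y_0$, by a smooth compactly supported function with values in $[-1,1]^m$. ∎

*Proof of Theorem 3(i).* Take $m=d$. The variables $f^{(j)}(Y_{t-1})\tilde Y_t^T$ are dominated by $\sqrt m|\tilde Y_t|$. By Lemma 3, their autocovariances converge to those of $\zeta_{t-1}\tilde Y_t^T$, which is white noise with covariance $\tilde\Sigma\otimes I_m$. By (F1) and (D$_2$), the autocovariances have a summable bound that does not depend on $j$. We can thus fix $f=f^{(j)}$ with nonsingular long-run covariance. By (F2), $N_n=n^{-1/2}(S_n-ES_n)\Rightarrow N$, where $N$ has a density.

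Suppose that (i) fails. By (7), along a subsequence there are $\epsilon_n\to0$ with $P\{\sigma_d(n^{-1/2}S_n)\le\epsilon_n\}\ge c$.

Let $P_n$ be the polynomial $X\mapsto\det(n^{-1/2}ES_n+X)$, scaled so that its coefficient vector has unit length. Along a further subsequence, $P_n$ converges to a nonzero polynomial $P_\infty$. On the event just described, $P_n(N_n+E_n)=0$ for some matrix $E_n$ with $\|E_n\|\le\epsilon_n$. Put $E_n=0$ off this event. Then $P_n(N_n+E_n)\Rightarrow P_\infty(N)$, so $P\{P_\infty(N)=0\}\ge c$. This is impossible because $N$ has a density. ∎

*Proof of Theorem 3(ii).* A central limit theorem for $S_n$ is no longer available. We first show that linear functionals of $S_n$ are spread out, and then pass to its smallest singular value. Fix $\delta\in(0,1/6)$ and an integer $J\ge1$, and take $m=Jd^2+1$. Let $\mu_1=\sqrt mE|\tilde Y_0|$ and

$$\mathcal Q_n(x)=\sup_{\|U\|=1,\ b\in\mathbb R}P\{b\le\mathrm{tr}(U^TS_n)\le b+x\}.$$

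*Step 1: there is an $f$ with $\mathcal Q_n(n^{1/2-2\delta})\to0$.*

Suppose that $\mathcal Q_N(x)\le1/2$, $y\ge x$ and $n\ge\ell(N+k)$. Split $S_n$ into $\ell$ blocks of length $N$, each followed by a gap of length $k$, and a remainder. The joint law of the blocks and the remainder is within $\ell\beta(k)$ in total variation of the product of their marginals. The sum over the gaps has norm greater than $y$ with probability at most $\ell k\mu_1/y$. Adding an independent remainder cannot increase a concentration function, so (F3) yields

$$\mathcal Q_n(y)\le\frac{3K_0y}{x\sqrt\ell}+\ell\beta(k)+\frac{\ell k\mu_1}y.\tag{8}$$

Choose $\ell$ with $3K_0(2\ell)^{1/2-\delta}/\sqrt\ell\le1/6$. Next choose $k$ with $\ell\beta(k)\le1/6$, and put $x_0=6\ell k\mu_1$. These choices do not depend on $f$.

The variables $\zeta_{t-1}\tilde Y_t^T$ are stationary ergodic martingale differences with nonsingular covariance, so their normalized sums have a nondegenerate Gaussian limit. The concentration function used here is upper semicontinuous under weak convergence, by tightness, compactness of the unit sphere and the portmanteau theorem. Hence, for some $N_0\ge k$, the concentration of $\sum_{t=1}^{N_0}\zeta_{t-1}\tilde Y_t^T$ at $x_0$ is at most $1/3$. Lemma 3 and the same semicontinuity provide an $f$ with $\mathcal Q_{N_0}(x_0)\le1/2$.

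Fix this $f$. Put $N_i=(2\ell)^iN_0$ and $x_i=(2\ell)^{i(1/2-\delta)}x_0$. Induction with (8) gives $\mathcal Q_n(x_i)\le1/2$ for all $i\ge1$ and $n\ge N_i$. Thus $\mathcal Q_n(cn^{1/2-\delta})\le1/2$ for all large $n$.

Now apply (8) with arbitrary fixed $\ell'$ and $k'$, with $N=\lfloor n/(2\ell')\rfloor$, and with $x=y=cN^{1/2-\delta}$. We obtain

$$\limsup_n\mathcal Q_n(n^{1/2-2\delta})\le3K_0/\sqrt{\ell'}+\ell'\beta(k').$$

Let $k'\to\infty$ and then $\ell'\to\infty$.

*Step 2: independent blocks cannot nearly cancel.*

Fix a new gap length $k$ and let $N=\lfloor n/d\rfloor-k$. Let $X_1,\dots,X_d,X_1',X_2',\dots$ be independent copies of $S_N$. Define

$$G_r=I_m+\sum_{i\le r}X_i'X_i'^T,\qquad F_r=E\log\det(I_d+X_1^TG_r^{-1}X_1).$$

The sequence $F_r$ is nonnegative and nonincreasing, and $F_r=E\log\det G_{r+1}-E\log\det G_r$. For large $n$, Jensen's inequality gives $F_0\le2d\log(1+n\mu_1)\le3d\log n$. So some $r\in\{0,d,\dots,(J-1)d\}$ satisfies $F_r-F_{r+d}\le3d(\log n)/J$.

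For this $r$, let $Z_i=G_r^{-1/2}X_i$, $Z=(Z_1,\dots,Z_d)$ and $\mathcal M=I_{d^2}+Z^TZ$. Let $\mathcal D$ be the block diagonal matrix with blocks $I_d+Z_i^TZ_i$. By Fischer's determinant inequality, $\Theta=\log\det\mathcal D-\log\det\mathcal M\ge0$. Also,

$$E\Theta=dF_r-(F_r+\cdots+F_{r+d-1})\le3d^2(\log n)/J .$$

Hence $\Theta\le\delta\log n$ outside an event of probability at most $3d^2/(J\delta)$.

The matrix $\mathcal D^{-1/2}\mathcal M\mathcal D^{-1/2}$ has order $d^2$, trace $d^2$ and determinant $e^{-\Theta}$. By the arithmetic–geometric mean inequality, the product of any $d^2-1$ of its eigenvalues is at most $e$. Its smallest eigenvalue is therefore at least $e^{-1-\Theta}$, that is, $\mathcal M\succeq e^{-1-\Theta}\mathcal D$. Evaluate this at $(v^T,\dots,v^T)^T$ and use $G_r\succeq I_m$. For every unit $v\in\mathbb R^d$,

$$d+\Big|\sum_iX_iv\Big|^2\ge d+\Big|\sum_iZ_iv\Big|^2\ge e^{-1-\Theta}\sum_i|Z_iv|^2.\tag{9}$$

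*Step 3: conclusion.*

Since $m>rd$, we can choose a unit vector $u$, as a measurable function of $X_1',\dots,X_r'$, orthogonal to all their columns. Then $G_ru=u$, so $|Z_iv|\ge|z_i^Tv|$ with $z_i=X_i^Tu$.

Put $y=N^{1/2-2\delta}$. Condition on $u$ and on the $X_j$ with $j\ne i$, and take a unit vector orthogonal to the corresponding $z_j$. This shows that $z_i$ lies within $y$ of their span with probability at most $\mathcal Q_N(y)$, which tends to zero by Step 1.

When all $d$ of these distances exceed $y$, the matrix with rows $z_i^T$ has an inverse whose columns have length at most $1/y$. Then $\sum_i|z_i^Tv|^2\ge y^2/d$ for every unit $v$. By (9), $\sigma_d(\sum_iX_i)^2\ge cn^{1-5\delta}$ outside an event of probability at most $3d^2/(J\delta)+o(1)$.

The matrix $S_n$ is the sum of $d$ blocks of length $N$, separated by gaps of length $k$, and at most $d(k+1)$ other terms. The other terms are $O_p(1)$. The law of the blocks is within $d\beta(k)$ of that of $(X_1,\dots,X_d)$. Now (7) gives

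$$\limsup_nP(\hat\lambda_p<n^{-1-7\delta})\le3d^2/(J\delta)+d\beta(k).$$

The left side does not depend on $J$ or $k$, so it is zero. ∎

*Proof of Corollary 1.* For $j<s$, the $j$th ratio tends to $\lambda_{j+1}/\lambda_j>0$. The $s$th ratio is $O_p(\hat\lambda_{s+1})=o_p(1)$. For $j>s$, the $j$th ratio is at least $\hat\lambda_p/\hat\lambda_{s+1}$. It therefore suffices to show that $\hat\lambda_{s+1}^2/\hat\lambda_p=o_p(1)$.

Under (D$_2$), this follows from Theorems 2(i) and 3(i). In the other case it follows from Theorems 1 and 3(ii), because $2/q+1/(3a)<1$ is equivalent to $\kappa_0>1/2$. ∎

### S.4. Proof of Theorem 4

We use Example 1, and we may assume that $\epsilon$ is small.

*Step 1: membership in the class.* Summing over the episodes that contain $t$ gives $EM_{I(t)}^q\le E(L_0M_0^q)$. This is finite because $\chi q>1$.

For $k\ge2$, recompute $(Y_t)_{t\ge k}$ while ignoring the episodes $i\le0$. The result is independent of $(Y_t)_{t\le0}$. It equals the original unless one of those episodes contains $k$. Hence $\beta(k)\le2\sum_{j\ge k}P(L_0>j)=O(k^{-a})$. If $a=\infty$, then $L_i=2$ and the series is 1-dependent.

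The continuous independent factors $W_t$ rule out ties. The law of $Y_0$ is symmetric and charges three linearly independent directions. Thus (N) holds.

*Step 2: the population matrix.* Put $\psi(x)(z)=i\sin z^Tx$. The imaginary component of $\phi(Y_t)$ is $\xi_t\psi(V_t)$, and its real component does not depend on $\xi_t$. Real and imaginary functions are orthogonal in $H_0$. We have $\langle\psi(x),\psi(y)\rangle=(|x+y|-|x-y|)/2$. For nonzero $x,y$ with nonnegative entries, this gives

$$\frac{x^Ty}{|x|+|y|}\le\langle\psi(x),\psi(y)\rangle\le\min(|x|,|y|),\tag{10}$$

with equality on the right when $x$ and $y$ are parallel.

Let $\mathcal G$ be generated by the sequences $U$, $W$ and $J$. Then $E(\xi_t|\mathcal G)=0$. For $j\ge1$, the product $\xi_t\xi_{t-j}$ contains two distinct $\omega$'s unless $j=1$, $J_t$ is odd and $J_{t-1}$ is even. In that case it equals $1$ if $J_t=1$, and $\eta_{I(t)}$ if $J_t=3$. Consequently,

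$$C=e_1\otimes(h,0,\dots,0),\qquad h=\tfrac3{10}E\{1_{\{J_0\text{ even}\}}\psi(V_0)\}.$$

Let $\nu_t=\langle h,\psi(V_t)\rangle$. By (10), $0\le\nu_t\le K$, and $\nu_t\ge c$ when $J_t=2$. Hence $h\ne0$, $s=1$, $\gamma_1=e_1$ and $g_t=\xi_{t-1}\nu_{t-1}e_1$.

*Step 3: long episodes.* Fix a small $u_0>0$. Call $i$ *good* if the following three conditions hold:

- $U_i\le u_0$.
- $U_i<U_j$ for every other episode $j$ that meets episode $i$.
- At least $L_i/100$ of the $L_i/2$ consecutive disjoint pairs $(t-1,t)$ forming episode $i$ have $(J_{t-1},J_t)=(2,3)$.

Given $U_i=u$, the second condition fails with probability at most $uL(u)+E(L_01_{\{U_0<u\}})$, which tends to zero with $u$. The third is conditionally independent of the second. By the Paley–Zygmund inequality, it has probability at least $1/104$. So $P(i\text{ is good}\mid U_i=u)\ge c$ for $u\le u_0$.

For $r=2,3$, let $\Sigma_n(r)$ be the sum of $L_i^2M_i^r$ over the good episodes contained in $\{1,\dots,n\}$. Apply the ergodic theorem to the episodes with $U_i>u_1$, and let $u_1\downarrow0$. This gives

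$$\liminf_n\Sigma_n(r)/n\ge c\int_0^{u_0}L^2M^r\,du>0\quad\text{almost surely}.\tag{11}$$

Next take a small $c_1>0$. By Bonferroni's inequality, with probability bounded away from zero some good $i\in[1,n/2]$ has $c_1/n<U_i<2c_1/n$. For large $n$ this episode lies in $\{1,\dots,n\}$, and it contributes $n^{2(1-\rho)+r\rho/q-o(1)}$ to $\Sigma_n(r)$. Together with (11), this shows that for every $\epsilon'>0$,

$$\liminf_nP\{n^{-2}\Sigma_n(r)\ge n^{-\min\{1,\,\rho(2-r/q)\}-\epsilon'}\}>0.\tag{12}$$

*Step 4: two polynomials in the signs.* Let $\Pi_h$ be the projection of $H_0$ onto the orthogonal complement of $h$. Define

$$\Lambda_n=\frac1n\sum_tV_t\xi_t\xi_{t-1}\nu_{t-1}-\lambda_1e_1,\qquad 
\Omega_n=\frac1n\sum_t(e_2^TV_t)\xi_t\xi_{t-1}\Pi_h\psi(V_{t-1}).$$

Given $\mathcal G$, these are polynomials of degree at most four in the signs. The monomial $\eta_i$ arises exactly from the times $t$ with $I(t)=i$, $J_t=3$ and $J_{t-1}$ even.

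Consider a good episode $i$ contained in $\{1,\dots,n\}$. The coefficient of $\eta_i$ in each of the first two coordinates of $n\Lambda_n$ is at least $cL_iM_i$. Its coefficient in $n\Omega_n$ is $\Pi_hx_i$, where $x_i=M_i\sum W_t\psi(V_{t-1})$ and the sum runs over those times. By (10), $\|x_i\|^2\ge(L_i/100)^2M_i^3$ and $|\langle x_i,h\rangle|\le KL_iM_i$. Since $M(u)\to\infty$ as $u\to0$, a small enough $u_0$ ensures $\|\Pi_hx_i\|^2\ge cL_i^2M_i^3$.

By (F4), each of the events

$$|e_1^T\Lambda_n|^2\ge\frac{c\Sigma_n(2)}{n^2},\qquad |e_2^T\Lambda_n|^2\ge\frac{c\Sigma_n(2)}{n^2},\qquad \|\Omega_n\|^2\ge\frac{c\Sigma_n(3)}{n^2}\tag{13}$$

has conditional probability at least $c$ given $\mathcal G$.

*Step 5: the zero eigenvalue.* Consider the elements of $H$ whose first component is imaginary and orthogonal to $h$, and whose other components vanish. They form a closed subspace of $\ker C$. Projecting $\Delta^*e_2$ onto it and using (3) gives

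$$\|\Pi\Delta^*e_2\|\ge\|\Omega_n\|-|\bar Y|\,\|\bar\Phi\|.\tag{14}$$

By Lemma 2(a), both $|\bar Y|\|\bar\Phi\|$ and $\|\Delta\|^2$ are $O_p(n^{-\kappa_0}\log n)$. Hence (6) yields

$$\hat\lambda_2^{1/2}\ge\|\Omega_n\|-O_p(n^{-\kappa_0}\log n).\tag{15}$$

The assertion about $\hat\lambda_2$ in (i) follows from (12) and (13).

*Step 6: the nonzero eigenvalue and its eigenvector.* By (2), (3), (5) and Lemma 2(a),

$$\begin{aligned}\hat\lambda_1-\lambda_1&=2e_1^T\Lambda_n+\|\Delta^*e_1\|^2+O_p(n^{-2\kappa_1}\log n),\\ 
\lambda_1e_2^T\hat\gamma_1&=e_2^T\Lambda_n+\langle\Delta^*e_1,\Delta^*e_2\rangle+O_p(n^{-2\kappa_1}\log n).\end{aligned}\tag{16}$$

If $q>2$, then $\kappa_0>\kappa_1$ and $2\kappa_1=\min\{1,\rho(2-2/q)\}$. The terms quadratic in $\Delta$ are negligible, and (12) and (13) prove (i).

If $q<2$, then $\kappa_1=\kappa_0<\rho(1-1/q)$. Since $\nu_t$ is bounded, $\Lambda_n=O_p(r_n(1))=O_p(n^{-\kappa_1-c})$. Since $(e_1-e_2)^TY_t$ is bounded,
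$$\|\Delta^*(e_1-e_2)\|=O_p(r_n(1/2))=O_p(n^{-\kappa_1/2-c}).$$
Both right sides in (16) therefore equal $\|\Delta^*e_2\|^2+O_p(n^{-\kappa_1-c})$. Now (12)–(14) prove (i).

If $q=2$, use the example with a slightly larger $q$. It belongs to $\mathcal P(2,a)$, and the exponents are continuous in $q$.

*Step 7: the boundaries.* Suppose that $a<\infty$ and $r/q+1/a=1$ with $r\in\{2,3\}$. Then $q>r$, so we may take $\chi=1/r$. We have $L(u)^2M(u)^r\ge c/\{u\log(e/u)\}$, which is not integrable at zero. By (11), $\Sigma_n(r)/n\to\infty$ almost surely. Part (ii) follows from (13), together with (16) when $r=2$ and (15) when $r=3$.

*Step 8: the ratio-based estimator.* The variables $e_3^TY_t=W_t1_{\{J_t=4\}}\omega_t$ are bounded, centered and independent of the past. Hence $(e_3^TY_t)\Phi_t$ is a square-integrable martingale difference sequence, and $\hat\lambda_3\le\|\hat C^*e_3\|^2=O_p(n^{-1})$.

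If $2/q+1/(3a)>1$, then $\kappa_0<1/2$. Choose $\epsilon$ with $\kappa_0+\epsilon<1/2$. By Step 5, $\hat\lambda_2^2>\hat\lambda_1\hat\lambda_3$ with probability bounded away from zero for large $n$. On this event $\hat s=2$, which proves (iii). ∎
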